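# Optimal Complexity Separation Under Data Similarity for Any Number of Client Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server minimizes a convex sum of possibly non-convex losses held by $m$ groups of devices. It knows the Hessian of the $i$-th loss up to $\delta_i$ and may contact the $i$-th group $n_i$ times. We prove that the best attainable error is $\Theta\big(R^2(\sum_i\delta_i^2/n_i^4)^{1/2}\big)$, where $R$ bounds the norm of a solution. The hidden constants are absolute. Our method sends $\tilde O(d)$ bits per round, and the lower bound holds for every randomized protocol with messages of $d^{1+o(1)}$ bits. We obtain the corresponding characterization for strongly convex problems. It shows that separating all $m$ complexities costs a factor $\Theta(m^{1/4})$.

## 1 Introduction

In federated learning, the server's data may represent some parts of the population well and others poorly. Splitting the devices into groups accordingly gives the problem

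$$\min_{x\in\mathbb R^d}\Big[h(x)=f_0(x)+\sum_{i=1}^m f_i(x)\Big].\tag{1}$$

Group $i$ holds the loss $f_i$. The server holds its own term $f_0$, which may be zero, and a surrogate $\hat f_i$ for each group. All these functions are continuously differentiable.

**Definition 1 (Hessian similarity).** The functions $f_i$ and $\hat f_i$ are $\delta_i$-related if $p_i=f_i-\hat f_i$ has a $\delta_i$-Lipschitz gradient. For twice differentiable functions, this means $\|\nabla^2f_i-\nabla^2\hat f_i\|\le\delta_i$.

A well-represented group should need fewer communication rounds. Bylinkin et al. (2026) studied this idea for two groups with $\delta_f<\delta_g$ and a $\mu$-strongly convex sum. Up to the factor $\log(1/\varepsilon)$, they obtained $\sqrt{\delta_f/\mu}$ rounds for one group and $(\delta_g/\delta_f)^{3/2}\sqrt{\delta_g/\mu}$ for the other. They removed the extra factor when the second loss is convex. They also stated, without a lower bound, that it cannot be removed in general.

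Behind these estimates lies the question that we settle here:

*Which combinations of per-group communication budgets suffice to solve problem (1)?*

## 2 Related Works

### 2.1 Composite Optimization

Gradient sliding separates the oracle complexities of two convex terms (Lan, 2016; Lan and Ouyang, 2022). Kovalev et al. (2022) allow one of the terms to be non-convex. Kovalev and Borodich (2024) treat $m$ convex terms by recursion and lose a factor $6^m$. For convex $L_i$-smooth terms, Jin et al. (2022) use sampling to reach $\tilde O(m+\sum_i\sqrt{L_i/\mu})$ gradients in total. For non-convex terms, the bound of Allen-Zhu (2018) depends on the root mean square of the smoothness constants. None of these results gives a separate budget to each of many non-convex differences $p_i$.

### 2.2 Similarity

Hessian similarity was exploited by Shamir et al. (2014). With a single constant $\delta$, Kovalev et al. (2022) attain the round lower bound of Arjevani and Shamir (2015). Client sampling gives $\tilde O(m+m^{3/4}\sqrt{\delta/\mu})$ contacts under an average similarity condition (Khaled and Jin, 2023; Lin et al., 2023). Wang (2026) studies a cap on the number of clients per round.

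The multi-round lower bounds of Arjevani and Shamir, Lin et al., and Wang restrict the vectors that a method may form. Peng et al. (2026) allow arbitrary gradient queries in non-convex finite sums by spreading each hidden direction over all components. These bounds do not describe the trade-off between groups with different constants.

## 3 Our Contribution

The answer is governed by one quantity:

$$\Delta(n)=\Big(\sum_{i=1}^m\frac{\delta_i^2}{n_i^4}\Big)^{1/2}.$$

- **An optimal method.** We reach error $O(R^2\Delta(n))$ with at most $n_i$ expected rounds for group $i$. Only the sum $h$ must be convex. The number of rounds carries no additional logarithm and no additional factor depending on $m$ or on the spread of the $\delta_i$.
- **A matching lower bound for all protocols.** It allows arbitrary local computation, message contents and adaptive schedules. It holds even when all losses and surrogates are convex quadratics.
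- **The price of separation.** In the strongly convex case, the budgets $\alpha_i\sqrt{\delta_i/\mu}\log(1/\varepsilon)$ are attainable if and only if $\sum_i\alpha_i^{-4}\lesssim1$, up to absolute constants. In particular, the factor $(\delta_g/\delta_f)^{3/2}$ is unnecessary for two groups.

## 4 Setting

### 4.1 Notation

In a *round*, the server selects a group, sends it a message and receives a reply. Messages are bit strings. Each may depend arbitrarily on the sender's functions, earlier messages and random coins. Local computation is free. The server decides when to stop and outputs $\hat x$. We write $Q_i$ for the number of rounds with group $i$.

We treat a group as one party. Before rounding, the replies in our method are linear in $f_i$, so the devices of a group can also answer separately.

Let $\hat h=f_0+\sum_i\hat f_i$, so that $h=\hat h+\sum_ip_i$. Let $\mathcal X=\{x:\|x\|\le R\}$.

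### 4.2 Assumptions

**Assumption 1.** The function $h$ is $\mu$-strongly convex, with $\mu\ge0$, and has a minimizer $x_*\in\mathcal X$.

**Assumption 2.** For each $i\geq1$, the functions $f_i$ and $\hat f_i$ are $\delta_i$-related, with $\delta_i>0$.

**Assumption 3.** For each $i\ge1$, $\|\nabla f_i\|\le G$ on $\mathcal X$.

The constants are known to all parties. The bound $G$ affects only the message length, and only logarithmically.

## 5 Complexity Separation via Random Weights

Accelerated methods evaluate gradients at a running average of their iterates. To use the convexity of $h$, we must evaluate all groups at the same points. Between two contacts with a rarely used group, however, the average drifts along a segment. The gradient of $p_i$ along this segment is merely Lipschitz, so a short message need not describe it accurately.

Nested methods stop the drift by restarting their inner loops, and they pay a constant factor per level. We instead average over random speeds of the drift. This smooths the gradient curve enough for one short message to describe it.

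**Blocks.** Let $N_1,\dots,N_m$ be powers of two. Let $T=2^J$ be the smallest power of two with $T\ge2\sum_iN_i$, and put

$$a_t=\frac{2t-1}{T^2},\qquad A_t=\sum_{s\le t}a_s=\frac{t^2}{T^2},\qquad a(I)=\sum_{t\in I}a_t.$$

For $0\le j\le J$, split $\{1,\dots,T\}$ into $2^j$ equal intervals, called *blocks of level $j$*. Let $\ell(s,t)$ be the largest level at which $s$ and $t$ share a block. Group $i$ uses the blocks of level $\log_2N_i$.

For $t$ in a block $I$ of group $i$, set $q_{it}=a_t/a(I)$. Then $q_{it}\le2N_i/T$, so $\sum_iq_{it}\le1$.

**Weights.** Let $\sigma^2=\ln2/(J+1)$. Let $\zeta_0,\dots,\zeta_J$ be independent with $\ln\zeta_j\sim\mathcal N(-\sigma^2/2,\sigma^2)$, and put $\Pi_j=\zeta_0\cdots\zeta_j$ and $\Pi_{-1}=1$. Then

$$\mathbb E\zeta_j=1,\qquad\prod_{j=0}^J\mathbb E\zeta_j^2=2.\tag{2}$$

Given iterates $z_1,\dots,z_{t-1}$, define

$$W_t=\sum_{s\le t}\Pi_{\ell(s,t)}a_s,\qquad y_t(z)=\frac1{W_t}\Big(\sum_{s<t}\Pi_{\ell(s,t)}a_sz_s+\Pi_Ja_tz\Big).$$

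For a function $\phi$, put

$$\phi^t(z)=\frac1{a_t}\mathbb E_\zeta\big[W_t\,\phi(y_t(z))\big],\qquad\text{so that}\qquad\nabla\phi^t(z)=\mathbb E_\zeta\big[\Pi_J\nabla\phi(y_t(z))\big].$$

Here $\mathbb E_\zeta$ is an integral that the owner of $\phi$ computes locally. The map $\phi\mapsto\phi^t$ is linear and preserves convexity.

**Forecasts.** During a block $I$, group $i$ has an anchor $w_i\in\mathcal X$. For $t\in I$, let $\tilde g_{it}$ be the value of $\nabla p_i^t(z_t)$ when every $z_s$ with $s\in I$ is replaced by $w_i$. These vectors are determined when the block begins.

**Algorithm 1** (`CascadeSliding`)

*Input:* $z_0=v_0\in\mathcal X$ and $\theta\in(0,1]$.

*Parameters:* $\Gamma=16\Delta(N)$, $\ \beta_i=32\delta_i^2/(N_i^4\Delta(N))$, $\ \eta=\theta/T^2$.

For $t=1,\dots,T$:

1. For each group $i$ that starts a block $I$ at time $t$:
   - Set $w_i$ to the $a$-weighted mean of the iterates in its previous block. Use $w_i=z_0$ for the first block.
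   - In one round, obtain vectors $g_{is}$ with $\|g_{is}-\tilde g_{is}\|\le\eta\delta_iR$ for all $s\in I$.
2. On the server, compute
$$z_t=\arg\min_{z\in\mathcal X}\Big[a_t\hat h^t(z)+a_t\sum_i\langle g_{it},z\rangle+\frac\Gamma2\|z-v_{t-1}\|^2+\sum_i\frac{\beta_iq_{it}}2\|z-w_i\|^2\Big].$$
3. Select at most one group, choosing $i$ with probability $q_{it}$. If none is selected, set $v_t=z_t$. Otherwise, in one round, obtain $g'_{it}$ with $\|g'_{it}-\nabla p_i^t(z_t)\|\le\eta\delta_iR$, and set
$$v_t=z_t-\frac{a_t}{\Gamma q_{it}}(g'_{it}-g_{it}).$$

*Output:* $\bar z=\sum_{t=1}^Ta_tz_t$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb EQ_i=2N_i$ and*

$$\mathbb E[h(\bar z)-h(x_*)]\le\Delta(N)\big(24\|z_0-x_*\|^2+\theta R^2\big).$$

*Its subproblems are strongly convex. Every message has $O(d\mathcal L^{7/2})$ bits, where $\mathcal L=\log\big(2+T/\theta+G/(R\min_i\delta_i)\big)$.*

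Appendices B and C contain the proof.

### 5.1 Discussion

The correction for group $i$ creates variance proportional to $\delta_i^2/N_i^4$. The pull towards $w_i$ absorbs it at a cost proportional to $\delta_i^2/(N_i^4\Gamma)$. Balancing the sum of these costs against $\Gamma$ gives $\Delta(N)$.

Several ingredients have earlier sources. Lemma 4 extends the online-to-batch conversion of Cutkosky (2019). Absorbing variance by a pull towards an anchor follows Carmon et al. (2019) and Alacaoglu and Malitsky (2022). Kovalev and Borodich (2024) also keep a separate center for each term. The weights form a log-normal cascade (Mandelbrot, 1974).

The new step is to use this cascade to smooth gradients in time, at every scale at once. Unlike smoothing in space (Duchi et al., 2012), it does not bias the objective. By (2), all scales together cost a factor of two.

## 6 Lower Bound via Pointer Chasing

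Algorithm 1 asks devices for more than plain gradients. To show that it is optimal, we therefore allow arbitrary replies.

**Theorem 2.** *Fix $R,K,\delta_1,\dots,\delta_m>0$, real numbers $N_i\ge1$, and a function $B(d)=d^{1+o(1)}$. Put*

$$\pi_i=\frac{\delta_i^2}{N_i^4\Delta(N)^2},\qquad\mu=\frac{\Delta(N)}{28},\qquad G=2R\Delta(N)\max_iN_i^2.$$

*For every sufficiently large $d$, there is a family of problems satisfying Assumptions 1–3, with convex quadratic losses and surrogates, for which the following holds. If a protocol has messages of at most $B(d)$ bits and satisfies $\mathbb E\sum_i\pi_iQ_i/N_i\le K$ on every member of the family, then on some member*

$$\mathbb E\|\hat x-x_*\|^2\ge\tfrac14e^{-2K-2}R^2.$$

Since $\sum_i\pi_i=1$, the budget condition holds whenever $\mathbb EQ_i\le KN_i$ for all $i$. The proof is in Appendix D.

### 6.1 Discussion

The solution of the hard problem has one orthogonal component for every short word over the alphabet $\{1,\dots,m\}$. To learn a component, the server must contact the groups in the order spelled by its word. This part adapts the pointer-chasing argument of Nisan and Wigderson (1993) to random rotations. We then show that every schedule within the budget misses a substantial share of the words.

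Some restriction on messages is necessary, because $\tilde O(d^2)$ bits describe an entire quadratic loss.

The term $f_0$ is not essential if a group may have several devices. One can give it to an additional device in group 1 and add it to $\hat f_1$. The server can simulate that device, so the lower bound is unchanged.

## 7 Optimal Complexity Separation

Call a guarantee *attainable* if, for every $G$, some sequence of protocols with $d^{1+o(1)}$-bit messages meets it in all dimensions under Assumptions 1–3. A *budget* $n$ requires $\mathbb EQ_i\le n_i$ for every $i$.

**Theorem 3.**

*(a) Let $\mu=0$ and $n_i\ge2$. Within budget $n$, the expected objective error $400R^2\Delta(n)$ is attainable, and $R^2\Delta(n)/13000$ is not.*

*(b) Let $\delta_i\ge28\mu>0$ for all $i$, and let $0<\varepsilon\le10^{-3}$. For $\mathbb E\|\hat x-x_*\|^2\le\varepsilon R^2$ to be attainable within budget $n$,*

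$$\Delta(n)\ln^2\frac1\varepsilon\le\frac\mu{6144}\ \text{ is sufficient},\qquad\Delta(n)\ln^2\frac1\varepsilon\le448\mu\ \text{ is necessary}.$$

*(c) In the setting of (b), let a round with group $i$ cost $c_i>0$. The optimal worst-case expected total cost is*

$$\Theta\bigg(\Big(\sum_{i=1}^mc_i^{4/5}(\delta_i/\mu)^{2/5}\Big)^{5/4}\log\frac1\varepsilon\bigg).$$

Appendix E derives this from Theorems 1 and 2. Sufficiency in (b) needs only $\delta_i\ge\mu$.

### 7.1 Discussion

Substituting $n_i=\alpha_i\sqrt{\delta_i/\mu}\ln(1/\varepsilon)$ into (b) gives the condition $\sum_i\alpha_i^{-4}\lesssim1$. The best common overhead is thus $\Theta(m^{1/4})$, whatever the similarity constants are.

For two groups, we get $O(\sqrt{\delta_f/\mu}\log\frac1\varepsilon)$ and $O(\sqrt{\delta_g/\mu}\log\frac1\varepsilon)$ rounds with neither loss convex. The obstruction suggested by Bylinkin et al. (2026) is therefore not a property of the problem.

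The rate of Lin et al. (2023) corresponds to equal budgets and has total cost $\tilde O\big(m(\sum_i\delta_i^2)^{1/4}/\sqrt\mu\big)$ in our normalization. Part (c) improves on this by a factor of up to $\Theta(m)$.

These results concern communication. We make no claim that the local computation is optimal, or that one plain gradient per round gives the same upper bound.

## A Auxiliary Lemmas

**Lemma 1 (weighted Hardy inequality).** *Let $a_t>0$, $B_t=\sum_{s\le t}a_s$ and $M_t=B_t^{-1}\sum_{s\le t}a_sr_s$. Then $\sum_ta_tM_t^2\le4\sum_ta_tr_t^2$.*

*Proof.* Since $a_tr_t=B_tM_t-B_{t-1}M_{t-1}$, we have $2a_tr_tM_t-a_tM_t^2\ge B_tM_t^2-B_{t-1}M_{t-1}^2$. Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2 (rectangle property).** *Suppose the parties' inputs are independent given the public information. A party determined by that information publishes a function of it and of its own input. Then the inputs remain conditionally independent, and the conditional laws of the other parties' inputs do not change.*

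*Proof.* Conditioning a product measure on a function of one coordinate changes only that factor. ∎

The next proof uses a known comparison between Haar and Gaussian matrices; see Tropp (2012).

**Lemma 3.** *Let $x$ be a random unit vector in $\mathbb R^k$ with $\|\mathbb Exx^\top\|=\chi$. Let $\mathsf P$ be a probability measure on the orthogonal group with density at most $e^\kappa$ relative to Haar measure. Then*

$$\mathbb E_x\Big\|\int Vxx^\top V^\top\,d\mathsf P(V)\Big\|\le\frac{12\chi\kappa+6}k.$$

*Proof.* Let $u(x)$ be a top unit eigenvector of the integral, and put $F(V)=\mathbb E_x\langle u(x),Vx\rangle^2$. The left side equals $\int F\,d\mathsf P$.

The function $F$ is a positive semidefinite quadratic form on $k\times k$ matrices. Its trace is one. Its eigenvalues $\xi_j$ are at most $\chi$, because $F(V)\le\mathbb E\|Vx\|^2\le\chi\|V\|_F^2$. For a standard Gaussian matrix $Z$, this gives

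$$\mathbb Ee^{F(Z)/(4\chi)}=\prod_j\big(1-\xi_j/(2\chi)\big)^{-1/2}\le e^{1/(2\chi)}.$$

In the polar decomposition $Z=V|Z|$, the factor $V$ is Haar and independent of $|Z|$. Moreover, $\mathbb E|Z|=(\mathbb Es)I$, where $s$ is a uniformly chosen singular value of $Z$. Since $\mathbb Es^2=k$ and $\mathbb Es^4=k(2k+1)\le3k^2$, Hölder's inequality gives $(\mathbb Es)^2\ge k/3$.

Jensen's inequality conditional on $V$ now yields $\mathbb E_{\rm Haar}e^{kF(V)/(12\chi)}\le e^{1/(2\chi)}$. Therefore

$$\exp\Big(\frac k{12\chi}\int F\,d\mathsf P\Big)\le\int e^{kF/(12\chi)}\,d\mathsf P\le e^{\kappa+1/(2\chi)}.\qquad∎$$

## B Lemmas for Random Weights

Throughout this appendix, $z_1,\dots,z_T\in\mathcal X$ are fixed, $y_t=y_t(z_t)$, and expectations are over $\zeta$.

**Lemma 4.** *If $h$ is convex, then for every $u$,*

$$h(\bar z)-h(u)\le\sum_ta_t\langle\nabla h^t(z_t),z_t-u\rangle.$$

*Proof.* The perspective $H(S,W)=W\big(h(S/W)-h(u)\big)$ is convex for $W>0$. Set $H(0,0)=0$ and define

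$$X_t=\sum_{s\le t}\Pi_{\ell(s,t)}a_s(z_s,1),\qquad X_t^-=X_t-\Pi_Ja_t(z_t,1).$$

For $t\ge2$, let $k=\ell(t-1,t)$. Blocks are intervals, so $\ell(s,t)=\min\{\ell(s,t-1),k\}$ for $s<t$. Hence $X_t^-=\mathbb E[X_{t-1}\mid\zeta_0,\dots,\zeta_k]$. Jensen's inequality gives $\mathbb EH(X_t^-)\le\mathbb EH(X_{t-1})$. For $t=1$, both sides are zero.

Write $X_t^-=W^-(y^-,1)$, with $y^-$ arbitrary when $t=1$. Convexity and the identity $W^-(y_t-y^-)=\Pi_Ja_t(z_t-y_t)$ give

$$\begin{aligned}H(X_t)-H(X_t^-)&=W^-\big(h(y_t)-h(y^-)\big)+\Pi_Ja_t\big(h(y_t)-h(u)\big)\\&\le\Pi_Ja_t\langle\nabla h(y_t),z_t-u\rangle.\end{aligned}$$

Take expectations and sum over $t$. Finally, $\mathbb EH(X_T)\ge H(\mathbb EX_T)=h(\bar z)-h(u)$. ∎

**Lemma 5.** *For a block $I$ of group $i$ with anchor $w$, put $V_{i,I}=\sum_{t\in I}q_{it}\|z_t-w\|^2$. Then*

$$a(I)^2\sum_{t\in I}q_{it}\|\nabla p_i^t(z_t)-\tilde g_{it}\|^2\le256\,\frac{\delta_i^2}{N_i^4}\,V_{i,I}.$$

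*Proof.* Convexity of the reciprocal gives $W_t^{-1}\le A_t^{-2}\sum_{s\le t}a_s/\Pi_{\ell(s,t)}$. In a product $\Pi_J\Pi_l/\Pi_{l'}$, each $\zeta_j$ has exponent $0$, $1$ or $2$. By (2), it follows that

$$\mathbb E[\Pi_J\Pi_l/W_t]\le2/A_t\qquad(0\le l\le J).\tag{3}$$

Assumption 2 and (3) imply

$$\|\nabla p_i^t(z_t)-\tilde g_{it}\|\le\frac{2\delta_i}{A_t}\sum_{s\in I,\,s\le t}a_s\|z_s-w\|=2\delta_i\frac{B_t}{A_t}M_t.$$

Here $B_t$ and $M_t$ are as in Lemma 1, applied on $I$ with $r_s=\|z_s-w\|$.

If $I$ is the $k$-th block, then $a(I)=(2k-1)/N_i^2$ and $B_t/A_t\le(2k-1)/k^2$. Thus $a(I)B_t/A_t\le4/N_i^2$. Lemma 1 completes the proof. ∎

**Lemma 6.** *Each exchange in Steps 1 and 3 of Algorithm 1 can be carried out deterministically, in one round, with $O(d\mathcal L^{7/2})$ bits.*

*Proof.* We omit the index $i$.

**Rounding.** Consider a vector of the form

$$\mathbb E\Big[\psi\,\nabla p\Big(\sum_k\alpha_kx_k\Big)\Big].\tag{4}$$

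Here the $x_k\in\mathcal X$ are at most $J+1$ points known to the server. The random convex weights $\alpha_k$ and the scalar $\psi$ have a joint law known to both parties, and $\mathbb E|\psi|\le1$.

The server sends $t$, the type of the request, and the points rounded to an $(\eta R/16)$-net of $\mathcal X$. The group evaluates (4) at the rounded points with $f$ in place of $p$. It rounds the result to an $(\eta\delta R/16)$-net of the ball of radius $G$. The server subtracts the same expression for $\hat f$.

This recovers (4) within $\eta\delta R/8$. By the volume bound on nets, each transmitted vector takes $O(d\mathcal L)$ bits.

The vector $\nabla p^t(z_t)$ has the form (4): take the weighted means of the $z_s$ over the nonempty sets $\{s\le t:\ell(s,t)=k\}$. This handles Step 3.

**Reduction to one variable.** Let $I$ have level $j$ and anchor $w$. For $s$ preceding $I$ and $t\in I$, the level $\ell(s,t)$ is less than $j$ and does not depend on $t$. Define

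$$(S,W)=\sum_{s<\min I}\Pi_{\ell(s,t)}a_s(z_s,1),\qquad b_t=\sum_{s\in I,\,s\le t}a_s\frac{\Pi_{\ell(s,t)}}{\Pi_j},\qquad Z=\frac{\Pi_J}{\Pi_j}.$$

The pair $(S,W)$ depends only on $\zeta_0,\dots,\zeta_{j-1}$. The pair $(b_t,Z)$ depends only on $\zeta_{j+1},\dots,\zeta_J$. Put

$$\varphi(\lambda)=\mathbb E\Big[\Pi_{j-1}\nabla p\Big(\frac{S+\Pi_{j-1}e^\lambda w}{W+\Pi_{j-1}e^\lambda}\Big)\Big],\qquad\Phi(\lambda)=\mathbb E\big[\zeta_j\,\varphi(\lambda+\ln\zeta_j)\big].$$

Independence gives

$$\tilde g_t=\mathbb E[Z\,\Phi(\ln b_t)]\qquad(t\in I).\tag{5}$$

The server knows the law of $(b_t,Z)$, so it only needs to learn $\Phi$.

**Approximation.** Weighting by $\zeta_j$ changes the law of $\ln\zeta_j$ to $\mathcal N(\sigma^2/2,\sigma^2)$. Thus $\Phi$ is a Gaussian convolution of $\varphi$. With $\xi\sim\mathcal N(0,1)$ and the Hermite polynomials $\mathrm{He}_k$,

$$\sigma^k\Phi^{(k)}(\lambda)=\mathbb E\big[\mathrm{He}_k(\xi)\,\varphi(\lambda+\sigma^2/2+\sigma\xi)\big].$$

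We have $\|\varphi(\lambda)-\nabla p(0)\|\le\delta R$ and $\mathbb E|\mathrm{He}_k(\xi)|\le\sqrt{k!}$. Also, $\mathbb E\,\mathrm{He}_k(\xi)=0$ for $k\ge1$. Hence $\|\sigma^k\Phi^{(k)}\|\le\sqrt{k!}\,\delta R$ for $k\ge1$. Each scaled Taylor coefficient $\sigma^k\Phi^{(k)}(\lambda)/k!$ has the form (4).

Set $r=\lceil\log_2(4/\eta)\rceil$ and $\bar\lambda=\ln(6(T^2+2)/\eta)$. Cover $[-\bar\lambda,\bar\lambda]$ by intervals of length $\sigma$. In a single round, request the first $r$ coefficients at every midpoint. This takes $O(\mathcal L^{5/2})$ vectors.

On each interval, the Taylor remainder is at most $2^{-r}\delta R\le\eta\delta R/4$. Rounding adds at most $\sum_k2^{-k}\eta\delta R/8\le\eta\delta R/4$. The server therefore has an approximation $\hat\Phi$ with error at most $\eta\delta R/2$ on $[-\bar\lambda,\bar\lambda]$. Outside this range it uses $\hat\Phi(0)$, with error at most $3\delta R$.

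By (2), $\mathbb EZ=1$ and $\mathbb E[Zb_t]\le2$. Since $b_t\ge a_tZ$, we also have $Z/b_t\le T^2$. Markov's inequality gives

$$\mathbb E\big[Z\,\mathbf 1\{|\ln b_t|>\bar\lambda\}\big]\le(T^2+2)e^{-\bar\lambda}=\eta/6.$$

Replacing $\Phi$ by $\hat\Phi$ in (5) thus causes an error of at most $\eta\delta R$ for every $t\in I$. ∎

## C Proof of Theorem 1

Write $\Delta=\Delta(N)$. Each block of group $i$ has one round in Step 1 and, in expectation, one round in Step 3. Hence $\mathbb EQ_i=2N_i$. Lemma 6 gives the message length.

Since $\delta_i\le\Delta N_i^2$, the choice of $T$ gives

$$\sum_i\delta_i\le\Delta T^2/4.\tag{6}$$

By (3), the gradient of $a_tp_i^t$ has Lipschitz constant at most $2\delta_ia_t^2/A_t\le8\delta_i/T^2$. These constants sum to at most $2\Delta<\Gamma$. As $\hat h^t=h^t-\sum_ip_i^t$ and $h^t$ is convex, the subproblem is strongly convex.

**One iteration.** Put $u=x_*$, and let $w_{it}$ be the anchor of group $i$ at time $t$. The optimality condition in Step 2 yields

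$$a_t\Big\langle\nabla\hat h^t(z_t)+\sum_ig_{it},z_t-u\Big\rangle\le\frac\Gamma2\big(\|v_{t-1}-u\|^2-\|z_t-u\|^2\big)+\sum_i\beta_iq_{it}\langle w_{it}-z_t,z_t-u\rangle.\tag{7}$$

For every $i$, let $g'_{it}$ be the vector that Step 3 would obtain if $i$ were selected, and put $e_{it}=g'_{it}-g_{it}$. These vectors are determined before the selection. Taking the expectation $\mathbb E_t$ over the selection gives

$$a_t\sum_i\langle e_{it},z_t-u\rangle=\frac\Gamma2\big(\|z_t-u\|^2-\mathbb E_t\|v_t-u\|^2\big)+\frac1{2\Gamma}\sum_i\frac{a_t^2}{q_{it}}\|e_{it}\|^2.\tag{8}$$

Because $\|z_t-u\|\le2R$, the left sides of (7) and (8) sum to at least

$$a_t\langle\nabla h^t(z_t),z_t-u\rangle-2a_t\eta R^2\sum_i\delta_i.$$

**One block.** Let $I$ be a block of group $i$ with anchor $w$. The next anchor is $w^+=\sum_{t\in I}q_{it}z_t$. Expanding the inner products and applying Jensen's inequality,

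$$\sum_{t\in I}q_{it}\langle w-z_t,z_t-u\rangle\le\tfrac12\big(\|w-u\|^2-\|w^+-u\|^2-V_{i,I}\big).\tag{9}$$

Next, $a_t^2/q_{it}=a(I)^2q_{it}$, and $e_{it}$ is within $2\eta\delta_iR$ of $\nabla p_i^t(z_t)-\tilde g_{it}$. Lemma 5 and the identity $\beta_i\Gamma=512\delta_i^2/N_i^4$ give

$$\frac1{2\Gamma}\sum_{t\in I}\frac{a_t^2}{q_{it}}\|e_{it}\|^2\le\frac{\beta_i}2V_{i,I}+\frac{4a(I)^2\eta^2\delta_i^2R^2}\Gamma.\tag{10}$$

**Summation.** Sum (7) and (8) over $t$, take expectations, and insert (9) and (10). The terms $V_{i,I}$ cancel and the squared distances telescope. Using Lemma 4 and $\sum_Ia(I)^2\le1$, we obtain

$$\mathbb E[h(\bar z)-h(u)]\le\frac{\Gamma+\sum_i\beta_i}2\|z_0-u\|^2+2\eta R^2\sum_i\delta_i+\frac{4\eta^2R^2}\Gamma\sum_i\delta_i^2.$$

The first coefficient is $24\Delta$. By (6), the last two terms total at most $(\theta/2+\theta^2/64)\Delta R^2\le\theta\Delta R^2$. ∎

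## D Proof of Theorem 2

Notation introduced in this appendix is local to it. Put

$$\nu=\Delta(N),\qquad\lambda_i=\pi_iN_i,\qquad\Lambda=\sum_i\lambda_i,\qquad\rho_i=\frac{\lambda_i}{1+\Lambda},\qquad\rho=\sum_i\rho_i<1.$$

Choose $L\ge1$ with $\rho^{L+1}\le e^{-2K-2}/8$.

### D.1 The Hard Problem

For an integer $D$, the variable $x$ consists of the blocks

$$y_k\in\mathbb R^{Dm^k}\quad(0\le k\le L),\qquad x_{ik}=\sqrt{\pi_i}\,u_{ik}\in\mathbb R^{Dm^{k-1}}\quad(1\le i\le m,\ 1\le k\le L).$$

Take the largest $D$ for which these fit in $\mathbb R^d$, so that $D=\Theta(d)$. On any remaining coordinates, add $\frac\nu2\|\cdot\|^2$ to $f_0$. These coordinates play no further role.

Group $i$ holds orthogonal matrices $U_{ik}$ of order $Dm^{k-1}$. The server holds orthogonal matrices $U_{0k}$ of order $Dm^k$. Fix a unit vector $e\in\mathbb R^D$, let $b=R\sqrt{(1-\rho)/2}$, and define

$$f_i=\frac{\nu\pi_iN_i^2}2\sum_{k=1}^L\|u_{ik}-U_{ik}y_{k-1}\|^2,\qquad\hat f_i=\frac{\nu\pi_iN_i^2}2\sum_{k=1}^L\big(\|u_{ik}\|^2+\|y_{k-1}\|^2\big),$$

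$$f_0=\frac{\nu(1+\Lambda)^2}2\Big(\|y_0-be\|^2+\sum_{k=1}^L\big\|y_k-U_{0k}(\sqrt{\rho_1}u_{1k},\dots,\sqrt{\rho_m}u_{mk})\big\|^2\Big).$$

Then $p_i=-\delta_i\sum_k\langle x_{ik},U_{ik}y_{k-1}\rangle$, whose Hessian has norm $\delta_i$. Also, $\nabla f_i(0)=0$ and $\|\nabla^2f_i\|\le2\nu N_i^2$. Thus Assumptions 2 and 3 hold.

**Strong convexity.** The Hessian does not depend on $b$, so set $b=0$ in this paragraph. For $0\le i\le m$, let $r_i^2$ be the sum of the squared norms in $f_i$. Put

$$r^2=(1+\Lambda)^2r_0^2+\sum_{i\ge1}\pi_iN_i^2r_i^2=2h(x)/\nu.$$

Let $y=(y_k)_k$, $Y=\|y\|$ and $u_i=(u_{ik})_k$. Orthogonality gives $\|u_i\|\le Y+r_i$ and $\sum_i\rho_i\|u_i\|^2\ge Y^2-2Yr_0$. Hence

$$(1+\Lambda)(Y^2-2Yr_0)\le\sum_i\lambda_i(Y+r_i)^2.$$

Cancel $\Lambda Y^2$. The Cauchy–Schwarz inequality and $N_i\ge1$ then give

$$Y^2\le2Y\Big((1+\Lambda)r_0+\sum_i\pi_iN_ir_i\Big)+r^2\le2\sqrt2\,Yr+r^2.$$

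So $Y\le(\sqrt2+\sqrt3)r$, and

$$\|x\|^2=Y^2+\sum_i\pi_i\|u_i\|^2\le Y^2+(Y+r)^2\le28r^2.$$

Therefore $h$ is $(\nu/28)$-strongly convex.

**The solution.** For a word $\omega=(\omega_1,\dots,\omega_k)$ over $\{1,\dots,m\}$, put $P(\omega)=(1-\rho)\prod_l\rho_{\omega_l}$. This is a probability distribution on all finite words, including the empty word.

Let $\iota_i$ embed a vector as the $i$-th of $m$ blocks. Define

$$e_\emptyset=e,\qquad e_{\omega i}=U_{0k}\,\iota_i\,U_{ik}\,e_\omega\qquad(|\omega|=k-1<L).$$

Regard $e_\omega$ as a vector in the block $y_{|\omega|}$. By induction on the length, these vectors are orthonormal.

All residuals can be made zero by solving for the blocks in order. This gives

$$y_*=\frac R{\sqrt2}\sum_{|\omega|\le L}\sqrt{P(\omega)}\,e_\omega,\qquad\|x_*\|^2\le2\|y_*\|^2\le R^2.\tag{11}$$

Thus Assumption 1 holds.

### D.2 Every Schedule Misses Many Words

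Write $\omega\preceq\mathbf i$ if $\omega$ is a subsequence of $\mathbf i$, not necessarily a contiguous one.

**Lemma 7.** *If the letter $i$ occurs $Q_i$ times in a finite sequence $\mathbf i$, then*

$$P\{\omega\not\preceq\mathbf i\}\ge\exp\Big(-2\sum_i\pi_i\frac{Q_i+1}{N_i}\Big).$$

*Proof.* For $t\ge0$, let $e^{-s_t}$ be the probability that $\omega$ is not a subsequence of the first $t$ letters. Put $s_{-1}=0$. The sequence $s_t$ is finite and nondecreasing. Denote its last value by $S$.

Let $l_i(t)$ be the position of the last $i$ among the first $t$ letters, or $0$ if there is none. Splitting on the last letter of $\omega$ gives

$$e^{-s_t}=\sum_i\rho_ie^{-s_{l_i(t)-1}}.$$

Multiply by $(1+\Lambda)e^{s_t}$ and use $e^x\ge1+x$ to obtain

$$\sum_i\lambda_i\big(s_t-s_{l_i(t)-1}\big)\le1.\tag{12}$$

For fixed $i$, the times $t\ge0$ split into $Q_i+1$ intervals $[l,l']$ on which $l_i(t)=l$. On each interval,

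$$\sum_{t=l}^{l'}(s_t-s_{t-1})(s_t-s_{l-1})\ge\tfrac12(s_{l'}-s_{l-1})^2.$$

The increments $s_{l'}-s_{l-1}$ add up to $S$. Multiply (12) by $s_t-s_{t-1}$, sum over $t$, and apply the Cauchy–Schwarz inequality:

$$\sum_i\frac{\lambda_iS^2}{2(Q_i+1)}\le S.$$

By convexity of the reciprocal, $S\le2\sum_i\pi_i(Q_i+1)/N_i$. ∎

### D.3 Missed Words Remain Hidden

Draw all matrices independently from Haar measure. Consider a deterministic protocol with at most $M$ rounds and output in $\mathcal X$. Let $\mathbf i$ be its sequence of contacted groups, and let $\hat y$ be the $y$-part of its output.

**Lemma 8.** *For fixed $M$ and $|\omega|\le L$, uniformly over such protocols,*

$$\mathbb E\big[\mathbf 1\{\omega\not\preceq\mathbf i\}\langle\hat y,e_\omega\rangle^2\big]\le R^2D^{-1+o(1)}.$$

*Proof.* Make all messages public. Include in each server message the name of the group addressed, or the decision to stop. Pad the execution to $2M$ messages with empty server messages. The speaker of each message is then determined by the earlier messages.

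Let $\tau_t$ denote the first $t$ messages. It takes at most $e^{\mathcal B}$ values, where $\mathcal B=D^{1+o(1)}$.

The claim is trivial for the empty word, so let $k=|\omega|\ge1$. Define

$$v_0=e,\qquad v_{2j-1}=U_{\omega_jj}v_{2j-2},\qquad v_{2j}=U_{0j}\iota_{\omega_j}v_{2j-1}.$$

Thus $v_{2k}=e_\omega$. Each $v_l$ is obtained from $v_{l-1}$ by a fixed isometry followed by a new Haar matrix $V_l$ of order at least $D$. The owners of these matrices form the sequence $(o_1,o_2,\dots)=(\omega_1,0,\omega_2,0,\dots)$, where $0$ is the server. Consecutive owners differ.

Let $\mathcal E_{l,t}$ be the event that $(o_1,\dots,o_l)$ is not a subsequence of the first $t$ speakers. Put

$$\Sigma_{l,t}=\mathbb E[v_lv_l^\top\mid\tau_t,v_0,\dots,v_{l-1}],\qquad\chi_l=\max_{t\le2M}\mathbb E\big[\mathbf 1_{\mathcal E_{l,t}}\|\Sigma_{l,t}\|\big].$$

We show that

$$\chi_1\le\frac1D,\qquad\chi_l\le\frac{1+2M(12\mathcal B\chi_{l-1}+18)}D\quad(l\ge2).\tag{13}$$

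Revealing $v_j$ after $v_{j-1}$ amounts to a message from $o_j$, so Lemma 2 applies to these revelations too. Fix $l$ and $t$, and split $\mathcal E_{l,t}$ according to the last time at which $o_l$ spoke.

*Case 1: $o_l$ has not spoken.* Reveal $v_0,\dots,v_{l-1}$ first and the messages afterwards. By Lemma 2, $V_l$ remains Haar distributed. Hence $\|\Sigma_{l,t}\|\le1/D$. For $l=1$, this is the only case.

*Case 2: $o_l$ last spoke at time $s$.* Then $(o_1,\dots,o_{l-1})$ is not a subsequence of the first $s-1$ speakers. Since $o_{l-1}\ne o_l$, the event $\mathcal E_{l-1,s}$ holds.

Let $\mathcal G=(\tau_s,v_0,\dots,v_{l-2})$, and let $\mathsf P$ be the conditional law of $V_l$ given $\mathcal G$. The vector $v_{l-1}$ and the messages $s+1,\dots,t$ all come from other parties. By Lemma 2, revealing them leaves this law unchanged. On the event under consideration, therefore,

$$\Sigma_{l,t}=\int Vxx^\top V^\top\,d\mathsf P(V),$$

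where $x$ is the fixed isometric image of $v_{l-1}$. Given $\mathcal G$, the second moment matrix of $x$ has norm $\|\Sigma_{l-1,s}\|$.

Let $\mathsf p$ be the conditional probability of the observed $\tau_s$ given $v_0,\dots,v_{l-2}$. The matrix $V_l$ is independent of these vectors. By Bayes' rule, $\mathsf P$ has density at most $1/\mathsf p$.

Now enlarge the event to $\mathcal E_{l-1,s}$, which is determined by $\mathcal G$, and apply Lemma 3 conditionally on $\mathcal G$. The contribution of this value of $s$ is at most

$$\frac1D\Big(6+12\,\mathbb E\big[\mathbf 1_{\mathcal E_{l-1,s}}\|\Sigma_{l-1,s}\|\ln(1/\mathsf p)\big]\Big).$$

We have $\|\Sigma_{l-1,s}\|\le1$, $\ \mathbb E[1/\mathsf p]\le e^{\mathcal B}$ and $\ln(1/\mathsf p)\le\mathcal B+e^{-\mathcal B}/\mathsf p$. So the contribution is at most $(12\mathcal B\chi_{l-1}+18)/D$. Summing over $s$ proves (13).

Since $\mathcal B/D=D^{o(1)}$ and $l\le2L$ is bounded, (13) gives $\chi_l\le D^{-1+o(1)}$.

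Finally, $\langle\hat y,e_\omega\rangle=\langle g,v_{2k-1}\rangle$, where $g=\iota_{\omega_k}^\top U_{0k}^\top\hat y_k$. The vector $g$ has norm at most $R$ and depends only on the server's input and the transcript. By Lemma 2, it is independent of $v_{2k-1}$ given $(\tau_{2M},v_0,\dots,v_{2k-2})$. Moreover, $\omega\not\preceq\mathbf i$ implies $\mathcal E_{2k-1,2M}$. The expectation in the lemma is thus at most $R^2\chi_{2k-1}$. ∎

### D.4 Completing the Proof

Take a protocol as in Theorem 2. Projecting its output onto $\mathcal X$ does not increase the error.

Its expected total number of rounds is at most $K\max_i(N_i/\pi_i)$. By Markov's inequality, there is an $M$, independent of $d$, such that it exceeds $M$ rounds with probability at most $e^{-2K-2}/16$. In that event, stop after $M$ rounds and output zero. This increases the expected squared error by at most $R^2e^{-2K-2}/16$.

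For the truncated protocol, (11) and Bessel's inequality give

$$\|\hat x-x_*\|^2\ge\sum_{|\omega|\le L,\ \omega\not\preceq\mathbf i}\Big(\frac{R^2}2P(\omega)-\sqrt2R\,|\langle\hat y,e_\omega\rangle|\Big).$$

The number of words in this sum is bounded independently of $d$. Lemma 8, applied for each value of the random coins, shows that the inner products contribute $o(R^2)$ in expectation.

By Lemma 7, Jensen's inequality and $N_i\ge1$,

$$\mathbb E\,P\{\omega\not\preceq\mathbf i\}\ge e^{-2K-2}.$$

Words longer than $L$ have total probability $\rho^{L+1}\le e^{-2K-2}/8$. Averaged over the matrices, the expected squared error of the original protocol is therefore at least

$$\Big(\frac12-\frac1{16}-\frac1{16}-o(1)\Big)e^{-2K-2}R^2.$$

For large $d$, this exceeds $\frac14e^{-2K-2}R^2$. Some fixed choice of matrices attains the bound. ∎

## E Proof of Theorem 3

**(a)** Let $N_i$ be the largest power of two not exceeding $n_i/2$. Then $\Delta(N)\le16\Delta(n)$. Theorem 1 with $z_0=0$ and $\theta=1$ gives error at most $400R^2\Delta(n)$.

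Conversely, apply Theorem 2 with $N=n$ and $K=1$. By strong convexity of the hard problem, the expected objective error is at least

$$\frac{\Delta(n)}{56}\cdot\frac{e^{-4}R^2}4>\frac{R^2\Delta(n)}{13000}.$$

**(b)** For sufficiency, let $k=\lceil\log_2(2/\varepsilon)\rceil\le2\ln(1/\varepsilon)$. The hypothesis gives $k^2\Delta(n)\le\mu/1536$. Since $\delta_i\ge\mu$, it also gives $n_i\ge2k$.

Let $N_i$ be the largest power of two not exceeding $n_i/(2k)$. Then $\Delta(N)\le16k^2\Delta(n)\le\mu/96$. Theorem 1 with $\theta=\varepsilon$ and strong convexity imply

$$\mathbb E\|\bar z-x_*\|^2\le\tfrac12\|z_0-x_*\|^2+\tfrac1{48}\varepsilon R^2.$$

Run Algorithm 1 $k$ times, starting from zero and then from the previous output. The expected squared error is at most $(2^{-k}+\varepsilon/24)R^2\le\varepsilon R^2$, and $\mathbb EQ_i=2kN_i\le n_i$.

For necessity, set $K=\frac14\ln(1/\varepsilon)$ and $N_i=\max\{1,n_i/K\}$. If $\Delta(N)\ge28\mu$, Theorem 2 gives a $\mu$-strongly convex problem with expected squared error at least $\frac14e^{-2}\sqrt\varepsilon R^2>\varepsilon R^2$.

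Hence $\Delta(N)<28\mu\le\min_i\delta_i$, which forces $N_i>1$ for all $i$. Thus $N=n/K$ and $\Delta(n)\ln^2(1/\varepsilon)<448\mu$.

**(c)** Put

$$\kappa_i=\frac{\delta_i}{28\mu},\qquad Z=\sum_ic_i^{4/5}\kappa_i^{2/5},\qquad N_i=Z^{1/4}\kappa_i^{2/5}c_i^{-1/5}.$$

Direct substitution gives

$$N_i\ge\sqrt{\kappa_i}\ge1,\qquad\Delta(N)=28\mu,\qquad\sum_ic_iN_i=Z^{5/4},\qquad\frac{\pi_i}{N_i}=\frac{c_i}{Z^{5/4}}.$$

By (b), the budget $n_i=CN_i\ln(1/\varepsilon)$ suffices for a large absolute constant $C$. Its cost is $CZ^{5/4}\ln(1/\varepsilon)$.

A protocol with worst-case expected cost at most $\frac14Z^{5/4}\ln(1/\varepsilon)$ satisfies the hypothesis of Theorem 2 with $K=\frac14\ln(1/\varepsilon)$. As in (b), it fails to reach the required accuracy. ∎
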